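# Sharp Accuracy Thresholds for the Perturbed Extragradient Method on Unbounded Sets in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perturbed extragradient method solves a Variational Inequality Problem (VIP) on a closed convex set $S$ by projecting onto closed convex subsets $S_k$ which epi-converge to $S$. We determine how accurate these subsets must be when the mapping is $L$-Lipschitz, the step-size is less than $1/L$, the solution $x^*$ is unique and $S$ may be unbounded. A bound $\operatorname{dist}(x^*,S_k)\le\varepsilon_k$, where $0<\varepsilon_k\to0$, always guarantees convergence for monotone mappings. It does so for all pseudo-monotone mappings if and only if $\sum\varepsilon_k^2<\infty$, and for all mappings which are pseudo-monotone with respect to the solution set if and only if $\sum\varepsilon_k<\infty$. For pseudo-monotone mappings the power $k^{-1/2}$ remains critical when the subsets are required to increase, if all dimensions are allowed. Our examples disprove a convergence theorem and a conjecture of Censor, Gibali and Reich.

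**Keywords:** Epi-convergence, extragradient method, lower bound, pseudo-monotone mapping, variational inequality.

## 1 Introduction

Let $S\subseteq R^n$ be nonempty, closed and convex, and let $f:S\to R^n$. The Variational Inequality Problem (VIP) asks for a point

$$x^*\in S\quad\text{with}\quad\langle f(x^*),x-x^*\rangle\ge0\ \text{ for all }x\in S. \tag{1.1}$$

We write $\mathrm{SOL}(S,f)$ for the set of such points. Korpelevich's extragradient method [8] solves (1.1) with two projections onto $S$ per iteration. Censor, Gibali and Reich [3] proposed the **perturbed extragradient** algorithm, whose $k$th iteration projects onto an approximating set $S_k$ instead.

Their Theorem 5.2 asserts convergence to a solution whenever $S_k\subseteq S_{k+1}\subseteq S$ and the sets epi-converge to $S$, however slowly. It assumes that a solution exists, that $f$ is $L$-Lipschitz and pseudo-monotone with respect to the solution set, and that the step-size is less than $1/L$. Their Conjecture 6.5 proposes to drop the inclusions.

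The proof of that theorem applies the projection inequality for $S_k$ to a solution $x^*$, which need not lie in $S_k$. We show that the theorem, and with it the conjecture, fails even when the solution is unique: the iterates can tend to infinity. We then find the exact accuracy which prevents this. For a unique solution $x^*$ and sets $S_k\subseteq S$ which epi-converge to $S$ with $\operatorname{dist}(x^*,S_k)\le\varepsilon_k\to0$, the answer depends on the type of monotonicity.

| Class of Lipschitz mappings | Exact requirement on $\{\varepsilon_k\}$ | Example when it fails |
|---|---|---|
| monotone | none | – |
| pseudo-monotone | $\sum\varepsilon_k^2<\infty$ | half-space in $R^3$ |
| pseudo-monotone with respect to $\mathrm{SOL}(S,f)$ | $\sum\varepsilon_k<\infty$ | half-plane |

In the planar example the sets increase whenever $\{\varepsilon_k\}$ is nonincreasing. In the three-dimensional example they are not nested, so one might hope to save the theorem of [3] by keeping the inclusions and assuming full pseudo-monotonicity. Our last construction rules this out. For every $\beta<1/2$ it gives divergence with increasing sets and $\varepsilon_k=(k+1)^{-\beta}$, in a large dimension which depends on $\beta$. For increasing sets we leave the endpoint $\beta=1/2$ undecided.

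Section 2 states the algorithm and our assumptions, and Section 3 contains the convergence results. The matching examples are in Section 4, and the pseudo-monotone example with increasing sets is in Section 5. Section 6 gives two complements and a conjecture.

### 1.1 Relation with previous work

Methods with approximate feasible sets were studied before [3]. Alber, Kartsatos and Litsyn [1] combine them with iterative regularization for monotone operators. Santos and Scheimberg [9] analyze a projection method with perturbed constraint sets. Yang and Zhao [10] treat perturbed fixed point iterations under a summability condition. For the extragradient method, convergence under summable perturbations or summable tolerances is proved by Dong, Gibali, Jiang and Tang [7] and by Díaz Millán, Ferreira and Ugon [6].

Our sufficiency proof for $\sum\varepsilon_k<\infty$ is a standard quasi-Fejér argument of this kind; see Combettes [4]. To go beyond summability we use recession directions, as in Crouzeix's existence theory [5] for pseudo-monotone problems. To our knowledge, the square-summability criterion and the examples showing its sharpness are new. The multiscale construction in Section 5 was suggested by the fractal vertical curves in the Heisenberg group studied by Antonelli and Young [2], although we use none of their results.

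The subgradient extragradient algorithm of [3], which uses the exact set $S$, is not affected by our examples.

## 2 The perturbed extragradient algorithm

We denote by $P_C$ the Euclidean projection onto a nonempty closed convex set $C$.

**Algorithm 2.1** ***The perturbed extragradient algorithm*** [3, Algorithm 4.3]

**Step 0:** *Choose nonempty closed convex sets $\{S_k\}_{k=0}^\infty$, a point $x^0\in S$ and $\tau>0$. Put $k=0$.*

**Step 1:** *Compute*

$$y^k=P_{S_k}(x^k-\tau f(x^k)),\qquad x^{k+1}=P_{S_k}(x^k-\tau f(y^k)). \tag{2.1}$$

**Step 2:** *Increase $k$ by one and repeat Step 1.*

In all our examples $x^0\in S_0$. They therefore fit the initialization in [3] once the first set is repeated.

**Condition 2.2** *The mapping $f$ is $L$-Lipschitz on $S$, $\tau L<1$, and $\mathrm{SOL}(S,f)\ne\emptyset$.*

**Condition 2.3** *We have $S_k\subseteq S$ for all $k$, and $\operatorname{dist}(z,S_k)\to0$ for every $z\in S$.*

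For subsets of $S$, the second requirement in Condition 2.3 is precisely epi-convergence to $S$. Since distance functions are nonexpansive, the convergence is uniform on compact subsets of $S$. We also use the following consequence of epi-convergence, see [9, Proposition 7] or [3, Proposition 4.2]:

$$z^k\to z\quad\Longrightarrow\quad P_{S_k}(z^k)\to P_S(z). \tag{2.2}$$

**Definition 2.4** *The mapping $f$ is called*

*(i) monotone if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in S$;*

*(ii) pseudo-monotone if, for all $x,y\in S$, the inequality $\langle f(y),x-y\rangle\ge0$ implies $\langle f(x),x-y\rangle\ge0$;*

*(iii) pseudo-monotone with respect to $\mathrm{SOL}(S,f)$ if*

$$\langle f(x),x-x^*\rangle\ge0\quad\text{for all }x\in S\text{ and }x^*\in\mathrm{SOL}(S,f). \tag{2.3}$$

Each property implies the next, and (iii) is the one assumed in [3]. Multiplying a monotone mapping by a positive scalar function gives a pseudo-monotone mapping with the same solution set.

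## 3 Convergence of the perturbed extragradient algorithm

Throughout this section we assume Conditions 2.2–2.3 and (2.3). We fix $x^*\in\mathrm{SOL}(S,f)$ and numbers $\varepsilon_k\ge\operatorname{dist}(x^*,S_k)$ with $\varepsilon_k\to0$.

We may suppose that $S$ has nonempty interior. Indeed, we can work in the affine hull of $S$ and replace $f$ by its component parallel to that hull. This changes neither the iterates nor the solutions, and it preserves all the hypotheses. Put

$$r_k:=\|x^k-y^k\|+\|y^k-x^{k+1}\|,\qquad \nu^k:=x^k-\tau f(y^k)-x^{k+1},\qquad \rho:=\frac{1-\tau L}{2}.$$

The vector $\nu^k$ is an outer normal to $S_k$ at $x^{k+1}$. Hence, for all $z\in R^n$,

$$\langle\nu^k,z-x^{k+1}\rangle\le\|\nu^k\|\operatorname{dist}(z,S_k),\qquad\text{and}\qquad\|\nu^k\|\le r_k+\tau\|f(y^k)\|. \tag{3.1}$$

The first lemma is the usual extragradient estimate, with the term that is missing from [3, Lemma 5.1].

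**Lemma 3.1** *For all $z\in R^n$ and $k\ge0$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\rho r_k^2-2\tau\langle f(y^k),y^k-z\rangle+2\langle\nu^k,z-x^{k+1}\rangle. \tag{3.2}$$

*In particular, if $z\in\mathrm{SOL}(S,f)$, then*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\rho r_k^2+2\|\nu^k\|\operatorname{dist}(z,S_k). \tag{3.3}$$

**Proof.** Write $x,y,x^+$ for $x^k,y^k,x^{k+1}$. Since $x^+-x=-\tau f(y)-\nu^k$, expanding squares gives

$$\begin{aligned}\|x^+-z\|^2={}&\|x-z\|^2-2\tau\langle f(y),y-z\rangle+2\langle\nu^k,z-x^+\rangle\\&-\|x-y\|^2-\|x^+-y\|^2+2\langle x-\tau f(y)-y,x^+-y\rangle.\end{aligned}$$

As $x^+\in S_k$, we have $\langle x-\tau f(x)-y,x^+-y\rangle\le0$. So the last term is at most $2\tau L\|x-y\|\|x^+-y\|$, and the second line is at most $-\rho r_k^2$. This proves (3.2). Now (2.3) and (3.1) give (3.3). ∎

**Lemma 3.2** *If $\{x^k\}$ is bounded, then $\operatorname{dist}(x^k,\mathrm{SOL}(S,f))\to0$.*

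**Proof.** Let $D_k$ be the square of this distance and let $z^k$ be a solution nearest to $x^k$. The sequences $\{z^k\}$, $\{y^k\}$ and $\{\nu^k\}$ are bounded. Thus (3.3) yields $D_{k+1}\le D_k-\rho r_k^2+o(1)$.

Fix $\theta>0$. No subsequence can satisfy both $D_k\ge\theta$ and $r_k\to0$. Otherwise, by (2.2), it would have a cluster point $\bar x=P_S(\bar x-\tau f(\bar x))$, which is a solution. Hence there is $c>0$ such that, for large $k$, we have $D_{k+1}\le D_k-c$ if $D_k\ge\theta$, and $D_{k+1}\le2\theta$ if $D_k<\theta$. It follows that $D_k\le2\theta$ for all large $k$. ∎

It remains to study boundedness. Call an infinite set $K$ of indices **escaping** if $\|x^{k+1}-x^*\|>\|x^k-x^*\|$ for all $k\in K$ and $\|x^{k+1}\|\to\infty$ along $K$. Every unbounded sequence of iterates has an escaping set, namely the steps at which the distance to $x^*$ reaches a new maximum.

**Lemma 3.3** *Along an escaping set $K$ we have $\|y^k\|\to\infty$ and $r_k/\|y^k\|\to0$. Moreover, for each $z\in\operatorname{int}S$ there is $\delta>0$ such that*

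$$\tau\langle f(y^k),z-y^k\rangle\ge\delta\|\nu^k\|-r_k\|z-x^*\|\quad\text{for all large }k\in K. \tag{3.4}$$

**Proof.** For $k\in K$, (3.1) and (3.3) give $\rho r_k^2\le2\varepsilon_k(r_k+\tau\|f(y^k)\|)$. Since $f$ is Lipschitz, $r_k=O((1+\|y^k\|)^{1/2})$. Together with $\|x^{k+1}\|\le\|y^k\|+r_k$, this proves the two limits.

Choose $\delta>0$ so that the closed ball of radius $2\delta$ about $z$ lies in $S$. For large $k$, every point of this ball is within $\delta$ of $S_k$. Maximizing the left side of the first inequality in (3.1) over the ball gives

$$\langle\nu^k,z-x^{k+1}\rangle\le-\delta\|\nu^k\|.$$

For $k\in K$ the distance to $x^*$ increases, so

$$\|x^{k+1}-z\|^2-\|x^k-z\|^2\ge-2\langle x^{k+1}-x^k,z-x^*\rangle\ge-2r_k\|z-x^*\|.$$

Inserting both estimates into (3.2) gives (3.4). ∎

**Lemma 3.4** *Suppose that $p^k\in S$, $\|p^k\|\to\infty$, and*

$$\liminf_{k\to\infty}\ \langle f(z),z-p^k\rangle/\|p^k\|\ge0\quad\text{for all }z\in\operatorname{int}S.$$

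*Then $\mathrm{SOL}(S,f)$ is unbounded.*

**Proof.** Let $d$ be a cluster point of $p^k/\|p^k\|$. Then $d$ is a recession direction of $S$, and $\langle f(z),d\rangle\le0$ for $z\in\operatorname{int}S$, hence for all $z\in S$. Fix $t\ge0$ and put $\bar x=x^*+td\in S$. By (2.3), $\langle f(z),z-\bar x\rangle\ge0$ for all $z\in S$. Take $z=\bar x+\theta(x-\bar x)$ with $x\in S$, divide by $\theta$, and let $\theta\downarrow0$. This shows that $\bar x$ is a solution. ∎

**Theorem 3.5** *Assume Conditions 2.2–2.3, and let $\operatorname{dist}(x^*,S_k)\le\varepsilon_k\to0$ for some $x^*\in\mathrm{SOL}(S,f)$. Suppose that one of the following holds:*

*(i) $f$ is monotone and $\mathrm{SOL}(S,f)$ is bounded;*

*(ii) $f$ is pseudo-monotone, $\mathrm{SOL}(S,f)$ is bounded, and $\sum\varepsilon_k^2<\infty$;*

*(iii) $f$ is pseudo-monotone with respect to $\mathrm{SOL}(S,f)$ and $\sum\varepsilon_k<\infty$.*

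*Then every sequence generated by Algorithm 2.1 is bounded and satisfies $\operatorname{dist}(x^k,\mathrm{SOL}(S,f))\to0$. If the solution is unique, then $x^k\to x^*$.*

**Proof.** By Lemma 3.2 it suffices to prove boundedness. Put $V_k=\|x^k-x^*\|^2$.

(i) Suppose that there is an escaping set, and let $z\in\operatorname{int}S$. Monotonicity and Lemma 3.3 give

$$\tau\langle f(z),z-y^k\rangle\ge-r_k\|z-x^*\|=-o(\|y^k\|)$$

along this set. By Lemma 3.4 the solution set is unbounded, a contradiction.

(ii) We claim that there is a constant $C$ such that

$$\|\nu^k\|\le Cr_k\quad\text{whenever }k\ge C\text{ and }V_{k+1}>\max\{V_k,C\}. \tag{3.5}$$

Otherwise there is an escaping set along which $\nu^k\ne0$ and $r_k/\|\nu^k\|\to0$. For each $z\in\operatorname{int}S$, the right side of (3.4) is then eventually positive. Pseudo-monotonicity gives $\langle f(z),z-y^k\rangle\ge0$ for these $k$, and Lemma 3.4 again yields a contradiction.

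For the indices in (3.5), inequality (3.3) gives $V_{k+1}\le V_k-\rho r_k^2+2C\varepsilon_kr_k$. Maximizing over $r_k$, we conclude that

$$V_{k+1}\le\max\{C,\ V_k+C^2\varepsilon_k^2/\rho\}\quad\text{for all }k\ge C.$$

Thus $\{V_k\}$ is bounded.

(iii) By (3.1) and $\tau L<1$, we have $\|\nu^k\|\le2r_k+\tau\|f(x^*)\|+V_k^{1/2}$. Since $4\varepsilon_kr_k-\rho r_k^2\le4\varepsilon_k^2/\rho$, inequality (3.3) gives $1+V_{k+1}\le(1+C\varepsilon_k)(1+V_k)$ for some constant $C$. So $\{V_k\}$ is bounded. ∎

## 4 Necessity of the accuracy conditions

In this section we fix $\tau>0$, a number $\kappa\in(0,1/100]$, and a sequence of positive numbers $\varepsilon_k\to0$. We write $J(a,b)=(-b,a)$ for the rotation of $R^2$ by a right angle. Both examples have $\tau L\le12\kappa$, so the product $\tau L$ can be made arbitrarily small.

**Theorem 4.1** *Suppose that $\sum\varepsilon_k=\infty$. Let $S=\{(u,s)\in R^2\mid s\ge0\}$ and $S_k=\{(u,s)\mid s\ge\varepsilon_k\}$. There are a mapping $f$ satisfying Condition 2.2 and (2.3), with $\mathrm{SOL}(S,f)=\{0\}$, and a point $x^0\in S_0$, for which Algorithm 2.1 gives $\|x^k\|\to\infty$.*

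**Proof.** Put $\varepsilon_{-1}=\varepsilon_0$, $u_0=\kappa^{-1}\max_k\varepsilon_k$ and $u_{k+1}=u_k+\kappa\varepsilon_k$. Define

$$x^k=(u_k,\varepsilon_{k-1}),\qquad y^k=(u_k+\kappa\varepsilon_{k-1},\varepsilon_k).$$

Since $u_k\to\infty$, these points form a closed set $E\subset\operatorname{int}S$. Let

$$\tau f(x)=\kappa\left(Jx+\min\{\operatorname{dist}(x,E),1\}\,\frac{x}{\max\{\|x\|,1\}}\right). \tag{4.1}$$

Then $\tau f$ is $3\kappa$-Lipschitz on $R^2$, $f(0)=0$, and $\langle f(x),x\rangle\ge0$ everywhere. The last inequality is strict for $x\notin E\cup\{0\}$, so no such point is a solution. Points of $E$ are interior points of $S$ at which $f\ne0$, so they are not solutions either. Hence $\mathrm{SOL}(S,f)=\{0\}$ and (2.3) holds.

On $E$ we have $\tau f=\kappa J$. The points $x^k-\tau f(x^k)$ and $x^k-\tau f(y^k)$ have nonpositive second coordinates, and their first coordinates are $u_k+\kappa\varepsilon_{k-1}$ and $u_{k+1}$. Their projections onto $S_k$ are therefore $y^k$ and $x^{k+1}$. ∎

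**Remark 4.2** For $\varepsilon_k=1/(k+1)$ this example meets every hypothesis of [3, Theorem 5.2]. It also applies to the hybrid Algorithm 6.1 of [3], whose half-space $T_k$ equals $S_k$ here. If the second term of (4.1) is deleted, the iterates are unchanged, $f$ is linear and monotone, and the solutions form a half-line. Thus boundedness of the solution set cannot be omitted from Theorem 3.5(i) or (ii).

In the next example the iterates revolve around a vertical axis. At every step the boundary of $S_k$ is tilted so as to push them away from it.

**Theorem 4.3** *Suppose that $\sum\varepsilon_k^2=\infty$, and let $S=\{(u,s)\in R^2\times R\mid s\ge0\}$. There are a pseudo-monotone mapping $f$, sets $S_k$ and a point $x^0\in S_0$ such that Conditions 2.2–2.3 hold,*

$$\mathrm{SOL}(S,f)=\{0\},\qquad\operatorname{dist}(0,S_k)\le\varepsilon_k\ \text{ for all }k,$$

*and Algorithm 2.1 gives $\|x^k\|\to\infty$.*

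**Proof.** The mapping $g(u,s)=(Ju,1)$ is monotone and $\mathrm{SOL}(S,g)=\{0\}$. For a nonempty closed set $E\subset R^3$ and $x=(u,s)$, put

$$\lambda_E(x)=\kappa\,\frac{\min\{\operatorname{dist}(x,E),1\}}{\max\{\|u\|^2,1\}}.$$

By the product rule, $\lambda_Eg$ is Lipschitz with constant $(1+3\sqrt2)\kappa<6\kappa$. We first run the algorithm with $\tau f=\lambda_\Pi g$, where $\Pi$ is the plane $s=0$. At the end we make the scalar factor positive.

Let $\delta_k=\frac12\min\{\varepsilon_k,1\}$, and start from $x^0=(u^0,1)$ with $\|u^0\|=2$. Given $x^k=(u^k,s_k)$, put $U_k=\|u^k\|^2$ and

$$H_k=\{(u,s)\mid s\ge\delta_k(2-\langle u,u^k\rangle/U_k)\},\qquad S_k=S\cap H_k. \tag{4.2}$$

We prove by induction that $U_k\ge1$, that $0<s_k\le1$, and that $\Phi_k:=U_k-s_k^2/4$ satisfies

$$\Phi_{k+1}\ge\Phi_k+\frac{\kappa\,\delta_k^2}{240\,U_k}. \tag{4.3}$$

Drop the index $k$. We compute both projections onto $H$, whose inner normal is $N=(\delta u/U,1)$. They will turn out to lie in $S$, so they are also the projections onto $S\cap H$.

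*The first projection.* Put $\alpha=\lambda_\Pi(x)=\kappa s/U$. Then $y=x-\alpha g(x)+m_0N$ for some $m_0\ge0$. Its components are

$$u_y=(1+m_0\delta/U)u-\alpha Ju,\qquad s_y=s-\alpha+m_0.$$

If $m_0>0$, then $y$ lies on the boundary of $H$, and so $m_0\le s_y=\delta(1-m_0\delta/U)\le\delta$. In all cases, therefore,

$$(1-\kappa)s\le s_y\le\max\{s,\delta\},\qquad U\le\|u_y\|^2\le2U.$$

Consequently $\alpha':=\lambda_\Pi(y)$ satisfies

$$\frac{\kappa s}{3U}\le\alpha'\le\kappa\max\{s,\delta\}. \tag{4.4}$$

*The second projection.* We have $(u^+,s^+)=x-\alpha'g(y)+mN$ for some $m\ge0$. Since $\langle Ju_y,u\rangle=\alpha U$,

$$\langle u^+-u,u\rangle=m\delta-\alpha\alpha'U,\qquad s^+=s-\alpha'+m\ge\delta(1+\alpha\alpha'-m\delta/U). \tag{4.5}$$

The last inequality is an equality if $m>0$. In that case $s^+\le1.01\delta$, and (4.4) together with $s\le s^++\alpha'$ gives $s\le2\delta$. It follows that $m\le s^++\alpha'\le1$. Whether or not $m$ vanishes, we obtain

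$$\delta/2\le s^+\le1,\qquad m(s+s^+)\le4m\delta. \tag{4.6}$$

*Growth.* From (4.5), (4.6) and $\alpha U=\kappa s$ we get

$$\|u^+\|^2-U\ge2m\delta-2\kappa\alpha's,\qquad (s^+)^2-s^2=(m-\alpha')(s+s^+)\le4m\delta-\alpha's.$$

Hence $\Phi_{k+1}-\Phi_k\ge m\delta+\alpha's/5$. If $s\le\delta/4$, then $m\ge s^+-s\ge\delta/4$. Otherwise (4.4) gives $\alpha's\ge\kappa\delta^2/(48U)$. Either way (4.3) holds. Also $U_{k+1}\ge\Phi_{k+1}\ge\Phi_0>1$, which completes the induction.

If the increasing sequence $\{\Phi_k\}$ were bounded, then $\{U_k\}$ would be bounded, and (4.3) would give $\sum\delta_k^2<\infty$. Therefore $U_k\to\infty$.

By (4.2), $x^0\in S_0$ and $(0,2\delta_k)\in S_k$, so $\operatorname{dist}(0,S_k)\le\varepsilon_k$. Every interior point of $S$ belongs to $S_k$ for all large $k$. Thus Condition 2.3 holds.

Finally, the points $x^k$ and $y^k$ tend to infinity, so they form a closed set $E$, which is disjoint from $\Pi$. Define $\tau f=(\lambda_\Pi+\lambda_E)g$. This leaves the iterates unchanged, and $\tau L\le12\kappa$. The scalar factor is now positive everywhere. Hence $f$ is pseudo-monotone and $\mathrm{SOL}(S,f)=\{0\}$. ∎

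Say that $\{\varepsilon_k\}$ **guarantees convergence** for a class of mappings if $x^k\to x^*$ in every instance of Algorithm 2.1, in any dimension, in which $f$ belongs to the class, Conditions 2.2–2.3 hold, $\mathrm{SOL}(S,f)=\{x^*\}$, and $\operatorname{dist}(x^*,S_k)\le\varepsilon_k$ for all $k$. Theorems 3.5, 4.1 and 4.3 give the following.

**Corollary 4.4** *A sequence of positive numbers $\varepsilon_k\to0$ always guarantees convergence for monotone mappings. It guarantees convergence for pseudo-monotone mappings if and only if $\sum\varepsilon_k^2<\infty$, and for mappings satisfying (2.3) if and only if $\sum\varepsilon_k<\infty$.*

## 5 Divergence with increasing sets and a pseudo-monotone mapping

When the sets increase, every tilted half-space must contain all the earlier iterates. To make room for the tilts we add coordinates. In these coordinates the iterates follow a curve whose past stays strictly on one side of the current bounding hyperplane.

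Fix an even integer $B>10^8$ and put $\eta=\log100/\log B\in(0,1/4)$. In this section $c$ and $C$ denote positive constants which depend only on $B$ and may change from line to line.

Let $e_1,\dots,e_B$ be the standard basis of $R^B$, and define a skew-symmetric matrix $\Omega$ by

$$\langle\Omega e_a,e_b\rangle=\operatorname{sgn}(a-b).$$

This matrix is invertible. Indeed, if $\Omega w=0$, then subtracting consecutive rows gives $w_{a+1}=-w_a$. The first row then gives $w_2=0$, because $B$ is even.

For $q=(w,s)$ and $q'=(w',s')$ in $R^B\times R$, put

$$G(q)=(\Omega w,1),\qquad M(q',q)=\langle G(q),q'-q\rangle=s'-s+\langle\Omega w,w'\rangle. \tag{5.1}$$

The function $M$ is antisymmetric and affine in each argument.

**Lemma 5.1** *For a word $a\in\{1,\dots,B\}^m$ let $\zeta_i=10^{-i}e_{a_i}$, and define $p(a)=(w(a),s(a))$ by*

$$w(a)=\sum_{i=1}^m\zeta_i,\qquad s(a)=-\sum_{i<l}\langle\Omega\zeta_i,\zeta_l\rangle.$$

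*Then $\|w(a)\|_1\le1/9$ and $|s(a)|\le1/81$. If $a'$ precedes $a$ in the lexicographic order, then*

$$M(p(a'),p(a))\ge\tfrac12\,100^{-m}.$$

**Proof.** The first two bounds follow from $\sum_{i\ge1}10^{-i}=1/9$ and $|\langle\Omega w,w'\rangle|\le\|w\|_1\|w'\|_1$. By skew-symmetry,

$$M(p(a'),p(a))=\sum_i100^{-i}\operatorname{sgn}(a_i-a_i')+\sum_{i<l}\langle\Omega(\zeta_i-\zeta_i'),\zeta_l+\zeta_l'\rangle.$$

Let $h$ be the first position at which the words differ. In both sums the terms with $i<h$ vanish. The first sum is at least $(1-\frac1{99})100^{-h}$. The absolute value of the second is at most

$$4\sum_{h\le i<l}10^{-i-l}\le\frac{400}{891}\,100^{-h}.$$

Since $1-\frac1{99}-\frac{400}{891}>\frac12$, the result follows. ∎

**Lemma 5.2** *There is a curve $q(t)=(w(t),s(t))$, $t\ge1$, with $s(t)>0$ and $\|w(t)\|\le1$, such that for all $1\le t'\le t$,*

$$s(t)+\|w(t)\|^2\le Ct^{2\eta-1},\qquad\|q(t)-q(t')\|\le C(t')^{\eta-1/2}(t-t'), \tag{5.2}$$

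$$M(q(t'),q(t))\ge c\left(t^{\eta-1}\min\{t-t',1\}+t^{-1/2}\|q(t')-q(t)\|\right). \tag{5.3}$$

**Proof.** For $m\ge1$ put $\sigma_m=(10^4/B)^m=B^{m(2\eta-1)}$. The $m$th block consists of the $B^m$ points

$$\left(\sqrt{\sigma_m}\,w(a),\ \sigma_m(1+s(a))\right),\qquad a\in\{1,\dots,B\}^m,$$

in lexicographic order. List the blocks one after another as $q_1,q_2,\dots$, and interpolate linearly with $q(j)=q_j$. If $q_j$ is in block $m$, then $B^{m-1}\le j\le2B^m$ and $\|q_j\|\le2\sqrt{\sigma_m}$. With Lemma 5.1, this gives $s(t)>0$, $\|w(t)\|\le1$ and (5.2).

We next show that

$$M(q_i,q_j)\ge c\left(j^{\eta-1}+j^{-1/2}\|q_i-q_j\|\right)\quad\text{for }i<j. \tag{5.4}$$

If both points are in block $m$, Lemma 5.1 gives

$$M(q_i,q_j)\ge\tfrac12\sigma_m100^{-m}=\tfrac12B^{m(\eta-1)}\ge cj^{\eta-1},$$

while $\|q_i-q_j\|\le Cj^{\eta-1/2}$. If they are in blocks $l<m$, then

$$M(q_i,q_j)\ge\tfrac{80}{81}\sigma_l-\tfrac{82}{81}\sigma_m-\tfrac1{81}\sqrt{\sigma_l\sigma_m}\ge\tfrac12\sigma_l.$$

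In this case $j^{\eta-1}\le C\sigma_l$, $j^{-1/2}\le C\sqrt{\sigma_l}$ and $\|q_i-q_j\|\le4\sqrt{\sigma_l}$. So (5.4) holds in both cases.

Now let $t'<t$. There are weights $\pi_{ij}\ge0$, indexed by pairs $i<j\le t+1$, such that

$$M(q(t'),q(t))=\sum\pi_{ij}M(q_i,q_j),\qquad q(t')-q(t)=\sum\pi_{ij}(q_i-q_j),$$

and $\sum\pi_{ij}\ge\frac12\min\{t-t',1\}$. Indeed, if $t'$ and $t$ lie in one interval $[j,j+1]$, take the single weight $\pi_{j,j+1}=t-t'$. Otherwise take the products of the interpolation weights of $q(t')$ and $q(t)$, and discard any term with $i=j$. Such a term occurs only when $t'=j-\theta'$ and $t=j+\theta$ with $0<\theta,\theta'<1$. The remaining weight is then $1-(1-\theta)(1-\theta')\ge(\theta+\theta')/2$.

Summing (5.4) with these weights, and using $j\le2t$ and the triangle inequality, proves (5.3). ∎

**Theorem 5.3** *For every $\beta\in(0,1/2)$ there are a dimension $n$ and a half-space $S\subset R^n$ with the following property. For each $\tau>0$ there are a pseudo-monotone mapping $f$, sets $S_0\subseteq S_1\subseteq\dots\subseteq S$ and a point $x^0\in S_0$ such that Conditions 2.2–2.3 hold,*

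$$\mathrm{SOL}(S,f)=\{0\},\qquad\operatorname{dist}(0,S_k)\le(k+1)^{-\beta}\ \text{ for all }k,$$

*and Algorithm 2.1 gives $\|x^k\|\to\infty$.*

**Proof.** Choose $B$ so large that $(1-2\eta)^2/2>\beta$, and let

$$n=B+3,\qquad S=\{(u,w,s)\in R^2\times R^B\times R\mid s\ge0\}.$$

We number the iterations from a large integer $k_0$ and renumber them at the end. All constants and all $o(\cdot)$ estimates below are independent of $k_0$.

*The trajectory.* Put $b=\frac12-\eta>\frac14$, $t_k=k^b$ and $\alpha_k=\sqrt{\eta/(4k)}$. Take a unit vector $u^{k_0}\in R^2$ and define

$$u^{k+1}=u^k-\alpha_kJu^k,\qquad x^k=(u^k,q(t_k))\in S.$$

Since $\|u^{k+1}\|^2=(1+\eta/(4k))\|u^k\|^2$, we have

$$\|u^k\|\uparrow\infty,\qquad1\le\|u^k\|^2\le k^{\eta/4}. \tag{5.5}$$

*The mapping.* Let $\varphi:[0,\infty)\to(0,\infty)$ be constant on $[0,1]$ and interpolate the values $\varphi(\|u^k\|)=\alpha_k$ linearly. Define

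$$\tau f(u,w,s)=\varphi(\max\{\|u\|,\|w\|\})\,(Ju,\Omega w,1). \tag{5.6}$$

This is a positive multiple of a monotone mapping, so $f$ is pseudo-monotone. As $J$ and $\Omega$ are invertible, $\mathrm{SOL}(S,f)=\{0\}$.

Between $\|u^k\|$ and $\|u^{k+1}\|$ we have

$$|\varphi'|=\frac{\alpha_k-\alpha_{k+1}}{\left(\sqrt{1+\alpha_k^2}-1\right)\|u^k\|}\le\frac{Ck^{-1/2}}{\|u^k\|}.$$

When $\max\{\|u\|,\|w\|\}$ lies in this interval, $\|(Ju,\Omega w,1)\|\le C\|u^k\|$. Also $\varphi\le\alpha_{k_0}$. By the product rule, $\tau f$ is Lipschitz with constant $Ck_0^{-1/2}$. So Condition 2.2 holds for large $k_0$.

*The normals.* For $i\in\{k,k+1\}$ put

$$N^{k,i}=\frac{x^{k+1}-x^k+\tau f(x^i)}{\alpha_i}. \tag{5.7}$$

Write $N^{k,i}=(\xi,\ G(q(t_{k+1}))+\chi)$ with $\xi\in R^2$, and note that $\tau f(x^i)=\alpha_i(Ju^i,G(q(t_i)))$. Thus $\xi=0$ if $i=k$, and

$$\xi=(1-\alpha_k/\alpha_{k+1})Ju^k+\alpha_ku^k\quad\text{if }i=k+1.$$

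In both cases $\|\chi\|\le Ck^{1/2}\|q(t_{k+1})-q(t_k)\|$. Using (5.2) and $t_{k+1}-t_k\le k^{b-1}$, we find

$$\|\xi\|\le Ck^{-1/2}\|u^k\|,\qquad\|\chi\|\le Ct_k^{\eta-1/2}k^{-\eta}=o(t_k^{-1/2}). \tag{5.8}$$

We claim that, if $k_0$ is large, then

$$\langle N^{k,i},x^l-x^{k+1}\rangle\ge0\quad\text{for all }k\ge k_0\text{ and }k_0\le l\le k+1. \tag{5.9}$$

The left side equals

$$M(q(t_l),q(t_{k+1}))+\langle\chi,q(t_l)-q(t_{k+1})\rangle+\langle\xi,u^l-u^{k+1}\rangle. \tag{5.10}$$

Put $\Delta=\min\{t_{k+1}-t_l,1\}$. Since $\alpha_j\le Cj^\eta(t_{j+1}-t_j)$,

$$\|u^l-u^{k+1}\|\le\|u^{k+1}\|\min\Big\{2,\sum_{j=l}^k\alpha_j\Big\}\le Ck^\eta\|u^{k+1}\|\,\Delta.$$

By (5.5) and (5.8), the last term in (5.10) has absolute value at most $Ck^{-b+\eta/4}\Delta$. Because $b>1/4$, this is $o(t_k^{\eta-1})\Delta$. The middle term has absolute value $o(t_k^{-1/2})\|q(t_l)-q(t_{k+1})\|$. Both estimates are uniform in $l$. By (5.3) the first term dominates them for large $k$, which proves (5.9).

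*The sets.* Define

$$S_k=\{z\in S\mid\langle N^{j,i},z-x^{j+1}\rangle\ge0\ \text{ for all }j\ge k\text{ and }i\in\{j,j+1\}\}.$$

These sets are closed, convex and increasing. By (5.9), $S_k$ contains $x^k$ and $x^{k+1}$. By (5.7),

$$x^k-\tau f(x^i)=x^{k+1}-\alpha_iN^{k,i}\quad\text{for }i\in\{k,k+1\},$$

so both points project onto $x^{k+1}$ under $P_{S_k}$. Hence Algorithm 2.1 generates exactly the sequence $\{x^k\}$, with $y^k=x^{k+1}$. It tends to infinity by (5.5).

*The accuracy.* By (5.2), (5.5) and (5.8), $N^{k,i}\to(0,0,1)$ and

$$\langle N^{k,i},x^{k+1}\rangle=s(t_{k+1})+\langle\chi,q(t_{k+1})\rangle+\langle\xi,u^{k+1}\rangle\le Ct_k^{2\eta-1}.$$

Thus every interior point of $S$ lies in $S_k$ for large $k$, and Condition 2.3 holds. For large $k_0$, the last coordinate of each $N^{k,i}$ is at least $1/2$. Then $(0,0,2Ct_k^{2\eta-1})\in S_k$. Increasing $k_0$ once more, we obtain

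$$\operatorname{dist}(0,S_k)\le2Ck^{-(1-2\eta)^2/2}\le k^{-\beta}\le(k-k_0+1)^{-\beta}.$$

Renumbering the iterations from zero finishes the proof. ∎

By Theorem 3.5(ii), no such example exists for $\beta>1/2$.

## 6 Further remarks

The conjecture in [3] is phrased in terms of the $\gamma$-distance

$$d_\gamma(S_k,S)=\sup\{\|P_{S_k}(x)-P_S(x)\|\mid\|x\|\le\gamma\}.$$

The two exponents in Corollary 4.4 are also the right ones for this distance.

**Proposition 6.1** *Let $p>0$, and consider problems which satisfy Conditions 2.2–2.3 and have a unique solution. The requirement that $\sum_kd_\gamma(S_k,S)^p<\infty$ for all $\gamma\ge0$ ensures convergence of Algorithm 2.1 for all pseudo-monotone mappings if and only if $p\le2$. It does so for all mappings satisfying (2.3) if and only if $p\le1$.*

**Proof.** Since $\operatorname{dist}(x^*,S_k)\le d_\gamma(S_k,S)$ for $\gamma\ge\|x^*\|$, sufficiency follows from Theorem 3.5.

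In Theorem 4.1 we have $d_\gamma(S_k,S)\le\varepsilon_k$, and we may take $\varepsilon_k=(k+1)^{-1}$.

In Theorem 4.3, $S_k$ is the epigraph of a convex $\delta_k$-Lipschitz function $h_k$ with $0\le h_k(u)\le\delta_k(2+\|u\|)$. Let $\|(u,s)\|\le\gamma$ and $(u',s')=P_{S_k}(u,s)$. These two points are at most $\gamma+1$ apart, so $\|u'-u\|\le\delta_k(\gamma+1)$. Also $s'=\max\{s,h_k(u')\}$. Hence $d_\gamma(S_k,S)\le2(1+\gamma)\varepsilon_k$, and we may take $\varepsilon_k=(k+1)^{-1/2}$. ∎

All our examples are on half-spaces. Some unbounded flat part of the boundary is unavoidable.

**Proposition 6.2** *Assume Conditions 2.2–2.3 and (2.3). If the relative boundary of $S$ contains no half-line, then every sequence generated by Algorithm 2.1 is bounded and satisfies $\operatorname{dist}(x^k,\mathrm{SOL}(S,f))\to0$.*

**Proof.** We use the reduction and the notation of Section 3. By Lemma 3.2 it suffices to exclude an escaping set. Along such a set, (2.3), (3.1) and (3.2) give

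$$0<\langle\nu^k,x^*-x^{k+1}\rangle\le\varepsilon_k\|\nu^k\|.$$

Pass to a subsequence on which $\nu^k/\|\nu^k\|\to v$ and $x^{k+1}/\|x^{k+1}\|\to d$. Then $d$ is a recession direction of $S$ and $\langle v,d\rangle=0$. For every $z\in S$,

$$\langle\nu^k,z-x^*\rangle<\langle\nu^k,z-x^{k+1}\rangle\le\|\nu^k\|\operatorname{dist}(z,S_k).$$

So $v$ is an outer unit normal to $S$ at $x^*$. The half-line $\{x^*+td\mid t\ge0\}$ therefore lies in the boundary of $S$, a contradiction. ∎

The dimension in Theorem 5.3 tends to infinity as $\beta$ approaches $1/2$. We expect that this is necessary, but have not proved it.

**Conjecture 6.3** *For each $n$ there is $\beta_n<1/2$ with the following property. If $f$ is pseudo-monotone on $S\subseteq R^n$, Conditions 2.2–2.3 hold, $\mathrm{SOL}(S,f)=\{x^*\}$, the sets $S_k$ increase, and $\operatorname{dist}(x^*,S_k)=O(k^{-\beta_n})$, then Algorithm 2.1 converges to $x^*$.*
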